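\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\lout}{\lambda_{\mathrm{out}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Robust Routing in Two-Way Dynamical Flow Networks: Occupancy-Responsive Policies and Maximal Resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamical flow networks are considered in which nodes have no buffers, links cannot be slowed down, and each node only decides how to split its inflow. On acyclic networks, local policies of this kind can fall arbitrarily short of the min-cut bound on strong resilience, and the known local remedies use flow control. Routing alone is shown to suffice on two-way networks with a single destination. The policy is memoryless and knows nothing of the topology, the capacities, or the inflows: each node favors the incident road that holds the fewest particles, \emph{both directions counted}. With unlimited link storage, its time-average throughput equals the maximum flow, for all constant inflows and all bounded, nondecreasing, Lipschitz flow functions. For a feasible inflow at a single origin, its time-average $\alpha$-resilience is therefore the min-cut capacity minus $\alpha$ times the inflow, which is optimal for every $\alpha$. Under bounded time-varying inflows and capacities, it keeps the backlog sublinear whenever any controller can. For finite storage, a single origin, and flow functions with positive slope up to the storage limits, a variant respects the limits and comes arbitrarily close to the best throughput they allow. In this variant, the origin may refuse demand and the destination may send particles back.
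\end{abstract}

\section{Introduction}

Dynamical flow networks were introduced by Como, Savla, Acemoglu, Dahleh, and Frazzoli \cite{PartI} in order to measure how much robustness a network loses when its routing decisions are local. Each link releases particles at a rate determined by its own density. Each node immediately divides what it receives among its outgoing links. An adversary lowers the link capacities, and the \emph{$\alpha$-resilience} is the least total reduction after which less than a fraction $\alpha$ of the inflow is delivered. If $C$ is the min-cut capacity and $\lambda_0\le C$ the inflow, no policy has $\alpha$-resilience larger than $C-\alpha\lambda_0$.

On acyclic networks, \emph{locally responsive} policies attain this bound in the limit $\alpha\downarrow0$ \cite{PartI}. For $\alpha=1$, no policy that observes only the outgoing links does better than the minimum residual capacity of a node, and this can be an arbitrarily small fraction of $C-\lambda_0$ \cite{PartII}. The cause is that congestion cannot travel upstream. Later work closed the gap by adding \emph{flow control}, that is, the ability to hold particles back on a link. This is the mechanism of the throughput-optimal policies of Como, Lovisari, and Savla \cite{CLS} (see also \cite{Survey}), of variable speed limits \cite{YRD}, and of the decentralized policy of Xie and Jin \cite{XieJin}. Back-pressure routing \cite{TE} does the same with buffers at the nodes. To our knowledge, no memoryless local policy was known to attain the min-cut bound on general networks by routing alone.

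Our objective is to show that such a policy exists as soon as the links come in opposite pairs, as they do on two-way streets and duplex connections. We call such a pair a \emph{road}, and the total number of particles on it, in both directions, its \emph{occupancy}. The policy sends particles into the least occupied road. A node that cannot pass its inflow on turns part of it back. Doing so raises the occupancy of the road it came from, and the neighbor at the other end starts avoiding that road. Nothing in this rule indicates which way is forward, and particles sent the wrong way take up capacity. Nevertheless, the long-run throughput is exactly the maximum flow.

Forwarding every packet at once is known as hot-potato routing \cite{Baran}, and has been analyzed mostly on specific topologies, see, e.g., \cite{BHW}. Returning excess along reverse links is also the principle of push-relabel algorithms \cite{GT}, in which nodes store both the excess and a label. For policies that can hold packets, stability against time-varying adversaries is proved in \cite{AKK}, and optimal behavior in overload in \cite{GeoTas,CLS}. Two of our theorems use the fluid-limit method \cite{Dai}, with the longest queue as a Lyapunov function, as is common for join-the-shortest-queue systems, see, e.g., \cite{DHK}. The new difficulty is that a road whose content is moving the wrong way carries no forward flow, however large the difference in congestion across it. Moreover, the dynamics are not cooperative, so the $\ell_1$-contraction arguments of \cite{PartI,CLS} do not apply.

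The contributions of this paper, all for two-way networks with a single destination, are as follows:
\begin{enumerate}
\item[(i)] With unlimited link storage, \emph{occupancy-responsive} policies have maximal time-average throughput and maximal time-average $\alpha$-resilience for every $\alpha$. Under time-varying disturbances, they keep the backlog sublinear whenever a centralized, anticipative controller can.
\item[(ii)] With finite storage, a single origin, and flow functions with positive slope up to the storage limits, a variant comes arbitrarily close to the best throughput compatible with those limits. It uses admission control at the origin, and lets the destination return particles.
\item[(iii)] If the network and the disturbances are the same in both directions, a policy from the class of \cite{PartI}, calibrated on the unperturbed network, is already arbitrarily close to worst-case optimal. For general disturbances, both the return links and the ability to observe them are needed.
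\end{enumerate}
Unlike \cite{CLS}, we do not cover arbitrary directed graphs, and we do not prove convergence to an equilibrium.

The paper is organized as follows. Section \ref{sec:model} presents the model and the bounds that hold for every controller. Section \ref{sec:main} introduces the policies and states the results. Sections \ref{sec:proof12}, \ref{sec:proof3}, and \ref{sec:proof4} contain the proofs of the theorems.

We use the following notation. The set of nonnegative reals is $\R_+$, and $x^+:=\max\{x,0\}$. For a vector $x$ and a set of indices $\mc A$, we write $x(\mc A):=\sum_{i\in\mc A}x_i$. For a set of nodes $\mc U$, the links leaving it and the links entering it form the sets $\mc E^+_{\mc U}$ and $\mc E^-_{\mc U}$. For a single node $v$, we write $\mc E^+_v$ and $\mc E^-_v$.

\section{Two-way dynamical flow networks and their resilience}\label{sec:model}

\subsection{Two-way dynamical flow networks}

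\begin{definition}[Two-way flow network]
Let $(\mc V,\mc R)$ be a finite undirected multigraph without loops. Its node set is $\mc V=\{0,\dots,n\}$, its edges are called \emph{roads}, and $n$ is the \emph{destination}. The link set $\mc E$ contains two opposite links for each road not incident to $n$, and one link, pointing to $n$, for each road incident to $n$. A \emph{two-way flow network} $\mc N$ consists of such a graph and of a \emph{flow function} $\mu_e:\R_+\to\R_+$ for each $e\in\mc E$. The \emph{capacity} of $e$ is $\fmax_e:=\sup\mu_e$.
\end{definition}

The following assumptions are in force throughout, except that Theorem \ref{thm:storage} has its own condition on the flow functions.

\begin{assumption}\label{ass:graph}
The graph $(\mc V,\mc R)$ is connected, and remains so when $n$ is deleted.
\end{assumption}

\begin{assumption}\label{ass:mu}
Each $\mu_e$ is Lipschitz, nondecreasing, and bounded, with $\mu_e(0)=0$.
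\end{assumption}

Opposite links may have unrelated flow functions, and a link may be \emph{closed}, i.e., have $\mu_e\equiv0$. Let $m:=|\mc R|$. We write $r(e)$ for the road of link $e$, and $\bar e$ for the opposite link when there is one. Given densities $\rho\in\R_+^{\mc E}$, the \emph{occupancy} of road $r$ is
$$s_r:=\sum\nolimits_{e:\,r(e)=r}\rho_e\,.$$

\begin{definition}[Routing policy]
A \emph{routing policy} assigns to each $v\ne n$ a locally Lipschitz map $G^v$ from $\R_+^{\mc E}$ to the probability vectors over $\mc E^+_v$. It is \emph{distributed} if $G^v$ depends only on the densities on $\mc E^+_v$, and \emph{local} if it depends only on those on $\mc E^+_v\cup\mc E^-_v$.
\end{definition}

\begin{definition}[Dynamical flow network]
Given a routing policy and external inflows $u_v\ge0$, with $u_n=0$, the \emph{dynamical flow network} is the system
\begin{equation}\label{dyn}
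\dot\rho_e=\lambda_vG^v_e(\rho)-f_e\,,\qquad v\ne n,\ e\in\mc E^+_v\,,
\end{equation}
where $f_e:=\mu_e(\rho_e)$ and $\lambda_v:=u_v+f(\mc E^-_v)$. Its \emph{throughput} is $\liminf_{t\to\infty}\frac1t\int_0^t\lambda_n$.
\end{definition}

These are the equations of \cite{PartI}, on a graph with cycles. The right-hand side is bounded and locally Lipschitz, so solutions exist for all $t\ge0$, and they stay nonnegative. We say that there is a \emph{single origin} if $u_0=\lambda_0>0$ and all other $u_v$ vanish.

We shall compare routing policies with a much wider class. A \emph{control} is any choice of measurable link inflows $a_e(t)\ge0$ and outflows $0\le f_e(t)\le\mu_e(\rho_e(t))$ such that
$$\dot\rho_e=a_e-f_e\,,\qquad a(\mc E^+_v)=u_v+f(\mc E^-_v)\,,\qquad e\in\mc E,\ v\ne n\,.$$
A control may be centralized, may anticipate the future, and may hold particles back.

A \emph{cut} is any subset $\mc U$ of $\mc V\setminus\{n\}$, possibly empty. Let $\mc R_{\mc U}$ be the set of roads with an endpoint in $\mc U$. Define
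$$b(\mc U):=u(\mc U)-\fmax(\mc E^+_{\mc U})\,,\qquad b^*:=\max_{\mc U}b(\mc U)\ge0\,,\qquad C(\mc N):=\min_{\mc U\ni0}\fmax(\mc E^+_{\mc U})\,.$$
By the max-flow min-cut theorem, $u(\mc V)-b^*$ is the value of the maximum flow to $n$ when each node $v$ can supply up to $u_v$. For a single origin, it equals $\min\{\lambda_0,C(\mc N)\}$.

Let $q_{\mc U}\le s(\mc R_{\mc U})$ be the total density of the links with tail in $\mc U$. Under any control, conservation of mass gives
\begin{align}
\dot q_{\mc U}&=u(\mc U)-f(\mc E^+_{\mc U})+f(\mc E^-_{\mc U})\ge b(\mc U)\,,\label{qdot}\\
\dot s(\mc R_{\mc U})&=u(\mc U)-f(\mc E^+_{\mc U})+a(\mc E^-_{\mc U})\,.\label{sdot}
\end{align}

\subsection{Examples}

\begin{enumerate}
\item \emph{Transportation networks}: Roads are two-way streets on which U-turns are allowed at the junctions. The occupancy is the number of vehicles that a driver sees when looking down a street. Several interchangeable exits, as in an evacuation, can be merged into the single node $n$.
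\item \emph{Data networks}: The two links of a road are the output queues at the two ends of a duplex connection. Each transmits whenever it has packets, and the router only chooses the queue in which to place a packet.
\end{enumerate}

\subsection{Perturbed dynamical flow networks and resilience}

\begin{definition}[Resilience]\label{def:res}
An \emph{admissible perturbation} replaces each $\mu_e$ with a function $\tilde\mu_e\le\mu_e$ satisfying Assumption \ref{ass:mu}. Its \emph{magnitude} is $\sum_e\delta_e$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. Fix a single origin, a routing policy, an initial condition, and $\alpha\in(0,1]$. The \emph{$\alpha$-resilience} $\gamma_\alpha$ is the infimum magnitude of the admissible perturbations under which the throughput is less than $\alpha\lambda_0$. The \emph{strong} resilience is $\gamma_1$, and the \emph{weak} resilience is $\lim_{\alpha\downarrow0}\gamma_\alpha$.
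\end{definition}

\begin{remark}
As in \cite{CLS}, throughput is a time average, whereas \cite{PartI} uses $\liminf_t\lambda_n(t)$. On the other hand, our adversary is stronger than that of \cite{PartI}: it may close links, and no bound is placed on its stretching coefficient.
\end{remark}

The following standard bounds are the benchmark for our results. Let
$$\mc P:=\{z\in\R_+^{\mc R}:\ z(\mc R_{\mc U})\ge b(\mc U)\text{ for every cut }\mc U\}\,.$$

\begin{proposition}\label{prop:UB}
Under any control, every limit point of $s(t)/t$ belongs to $\mc P$, and the throughput is at most $u(\mc V)-b^*$. For a single origin with $\lambda_0\le C(\mc N)$, every routing policy has $\gamma_\alpha\le C(\mc N)-\alpha\lambda_0$.
\end{proposition}
\begin{IEEEproof}
By \eqref{qdot}, $s(\mc R_{\mc U})\ge b(\mc U)t$ at time $t$. The first two claims follow, since $\dot s(\mc R)=u(\mc V)-\lambda_n$. For the third, multiply the flow functions on a minimum cut by a factor $\kappa<\alpha\lambda_0/C(\mc N)$. The magnitude is $(1-\kappa)C(\mc N)$, and the throughput is at most $\kappa C(\mc N)<\alpha\lambda_0$.
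\end{IEEEproof}

\section{Main results and discussion}\label{sec:main}

We shall be concerned with policies that avoid a road when another one is much less occupied.

\begin{definition}[Occupancy-responsive policy]\label{def:OR}
A local routing policy is \emph{occupancy-responsive} if, for every $\eps>0$, there exists $K>0$ such that, for all $v\ne n$ and $e,j\in\mc E^+_v$,
\begin{equation}\label{OR}
s_{r(e)}\ge(1+\eps)s_{r(j)}+K\quad\Longrightarrow\quad G^v_e(\rho)\le\eps\,.
\end{equation}
\end{definition}

\begin{example}\label{ex:logit}
For any $\eta>0$, the policy
$$G^v_e(\rho)=\frac{\exp(-\eta s_{r(e)})}{\sum_{j\in\mc E^+_v}\exp(-\eta s_{r(j)})}$$
is occupancy-responsive, with any $K>0$ such that $e^{-\eta K}\le\eps$. It is the logit policy of \cite{PartI}, with $\rho_e+\rho_{\bar e}$ in place of $\rho_e$. The same formula is used at every node of every network, and it does not single out the destination.
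\end{example}

Our first result shows that all such policies attain the bounds of Proposition \ref{prop:UB}.

\begin{theorem}[Maximal throughput]\label{thm:main}
Consider a two-way flow network with constant inflows, an occupancy-responsive policy, and any initial condition. Then:
\begin{enumerate}
\item[(i)] $\lim_{t\to\infty}\frac1t\int_0^t\lambda_n=u(\mc V)-b^*$, the value of the maximum flow;
\item[(ii)] $s(t)/t$ converges to the point of $\mc P$ of least Euclidean norm;
\item[(iii)] if all capacities are positive and $b(\mc U)<0$ for every nonempty cut, then $\limsup_t\max_rs_r(t)$ is at most a finite constant that does not depend on the initial condition.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof12}.
\end{IEEEproof}

For a single origin and positive capacities, the condition in (iii) is just $\lambda_0<C(\mc N)$. In overload, (ii) says that the unavoidable backlog is spread over the roads as evenly as any control could spread it. Since the policy does not depend on the flow functions, the theorem applies equally to every perturbed network.

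\begin{corollary}[Maximal resilience]\label{cor:res}
On a two-way flow network with a single origin and $\lambda_0\le C(\mc N)$, every occupancy-responsive policy has
$$\gamma_\alpha=C(\mc N)-\alpha\lambda_0\,,\qquad\alpha\in(0,1]\,,$$
for every initial condition.
\end{corollary}
\begin{IEEEproof}
A perturbation of magnitude $\delta$ leaves a min-cut capacity of at least $C(\mc N)-\delta$. By Theorem \ref{thm:main}(i), the throughput is then at least $\min\{\lambda_0,C(\mc N)-\delta\}$. Proposition \ref{prop:UB} gives the reverse inequality.
\end{IEEEproof}

It is suggested in \cite{PartII} to study levels of information between one hop and the whole network. The link $\bar e$ lies two hops downstream of the tail of $e$. Thus, on two-way networks, this one extra link per road is already as good as global information. The next result shows that the conclusion fails if the link is not observed, or is not there.

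\begin{proposition}\label{prop:limits}
Let $\ell\ge1$ and $n=\ell+1$. For $1\le i\le\ell$, let the links $(0,i)$ and $(i,n)$ have capacity $1$, and the return link $(i,0)$ have capacity $1/\ell$, so that $C(\mc N)=\ell$. Let $0$ be the single origin. Then every distributed policy has $\gamma_\alpha\le(1-\alpha)\ell+2$. If the return links are deleted, every local policy has $\gamma_\alpha\le(1-\alpha)\ell+1$.
\end{proposition}
\begin{IEEEproof}
In the first case, close all the return links, at a total cost of $1$. In both cases, the densities on the links $(0,i)$ now evolve independently of the rest of the network. Along some sequence of times, the time averages of their outflows converge to numbers $x_i$ with $\sum_ix_i\le\lambda_0$. Close the links $(i,n)$ for the $j:=\lfloor(1-\alpha)\ell\rfloor+1$ largest $x_i$. The throughput is then at most $(1-j/\ell)\lambda_0<\alpha\lambda_0$.
\end{IEEEproof}

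With $\lambda_0=1$, the strong resilience in this example is at most $2$ for every distributed policy, and is $\ell-1$ for the policy of Example \ref{ex:logit}.

Our second result concerns sequences of failures and repairs. Let the inflows $u_v(t)$ be bounded and measurable, and replace $\mu_e$ with $\omega_e(t)\mu_e$, where $\omega_e(t)\in[0,1]$ is measurable. Write $b(\mc U,t)$ for the resulting value of $b(\mc U)$ at time $t$.

\begin{theorem}[Time-varying disturbances]\label{thm:tv}
Consider a two-way flow network with such inflows and capacities, and an occupancy-responsive policy.
\begin{enumerate}
\item[(i)] If $\rho(t)/t\to0$ under some control, then $\rho(t)/t\to0$ under the policy, for every initial condition.
\item[(ii)] Suppose that there exist $\eps,\Delta>0$ such that
$$\int_{t_1}^{t_2}b(\mc U,t)\,\de t\le\Delta-\eps(t_2-t_1)\,,\qquad\int_{t_1}^{t_2}\omega_e(t)\fmax_e\,\de t\ge\eps(t_2-t_1)-\Delta$$
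for all nonempty cuts $\mc U$, links $e$, and $0\le t_1\le t_2$. Then $\limsup_t\max_rs_r(t)$ is at most a finite constant that does not depend on the initial condition.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof12}.
\end{IEEEproof}

\begin{remark}
The proofs of Theorems \ref{thm:main} and \ref{thm:tv} use only that \eqref{OR} holds along the solutions. They therefore cover any measurable choice of a least occupied road. They also cover bounded errors and delays in measuring the occupancies, which only change $K$.
\end{remark}

So far, as in \cite{PartI}, links can store any number of particles. One may suspect that large link contents merely stand in for large node buffers. Our third result shows that no storage is needed beyond what an optimal centralized control needs.

Let there be a single origin, and let each road have a \emph{storage limit} $B_r>0$. For this result, the roads incident to $n$ also have two links. Define
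$$C_B:=\min_{\mc U\ni0}\sum\nolimits_{e\in\mc E^+_{\mc U}}\mu_e(B_{r(e)})\,.$$
If each $\mu_e$ is increasing on $[0,B_{r(e)}]$, no control that keeps $\rho_e\le B_{r(e)}$ can deliver at a long-run rate above $\min\{\lambda_0,C_B\}$. In particular, the origin must be allowed to refuse demand.

\begin{definition}[Storage-limited policy]\label{def:SL}
Fix $0<\sigma<1/(2m)$, and give road $r$ the \emph{price}
$$p_r:=1-(B_r-s_r)/\sigma\,.$$
The \emph{options} of a node are its outgoing links, each at the price of its road. The destination has the further option of leaving the network, at price $0$. Let $\underline p_v$ be the least price among the options of $v$.
\begin{enumerate}
\item[(a)] Each node $v$ splits its inflow among its options, giving an option of price $p$ a share proportional to $(\underline p_v+\sigma-p)^+$.
\item[(b)] The origin admits demand at rate $u_0=\lambda_0h(\underline p_0)$. Here $h$ equals $1$ up to $1-2m\sigma$, equals $0$ from $1-2(m-1)\sigma$ on, and is affine in between.
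\end{enumerate}
The rate at which particles leave the network is denoted by $\lout$.
\end{definition}

This policy is local, memoryless, and Lipschitz, and does not depend on the flow functions. Every link still releases $f_e=\mu_e(\rho_e)$, and no admitted particle is dropped.

\begin{theorem}[Finite storage]\label{thm:storage}
Suppose that each $\mu_e$ is continuously differentiable on $[0,B_{r(e)}]$, with $\mu_e(0)=0$ and $\mu_e'>0$ there. For all $\eps,T>0$, there exists $\sigma_0>0$, depending also on the network and on $\lambda_0$, with the following property. If $\sigma<\sigma_0$ and $s_r(0)\le B_r-\sigma$ for all $r$, then, under the storage-limited policy, $s_r(t)\le B_r$ for all $r$ and $t\ge0$, and
$$\liminf_{t\to\infty}\frac1T\int_t^{t+T}\lout\ \ge\ \min\{\lambda_0,C_B\}-\eps\,.$$
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof3}.
\end{IEEEproof}

\begin{remark}
Nothing is assumed about $\mu_e$ beyond $B_{r(e)}$. Theorem \ref{thm:storage} thus applies to the $\cap$-shaped fundamental diagrams left aside in \cite{PartI}. Suppose that both links of each road have the same critical density, and positive slope below it. If $B_r$ is just below that density, then $C_B$ is close to the min-cut capacity. No link ever becomes congested, so the cascades studied in \cite{PartII,SCD} cannot start.
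\end{remark}

Our last result returns to unlimited storage and to the policies of \cite{PartI}. Call a network \emph{symmetric} if $\mu_e=\mu_{\bar e}$ for all opposite links. A perturbation is symmetric if it preserves this property. Then $\delta_e=\delta_{\bar e}$, and we call the sum of these numbers, with each road counted once, the \emph{road magnitude}.

\begin{theorem}[Distributed policies on symmetric networks]\label{thm:sym}
Let $\mc N$ be a symmetric two-way flow network with positive capacities and a single origin. For every $\eps>0$, there exist positive weights $w_e$ such that the distributed policy $G^v_e\propto w_e\exp(-\rho_e)$ satisfies
$$\liminf_{t\to\infty}\lambda_n(t)\ge\min\{\lambda_0,\,C(\mc N)-\delta-\eps\}$$
for every $\lambda_0$, every initial condition, and every symmetric admissible perturbation of road magnitude $\delta$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof4}.
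\end{IEEEproof}

This policy is locally responsive in the sense of \cite{PartI}, and the guarantee is pointwise in time. It is optimal up to $\eps$, since scaling down the roads of a minimum cut leaves capacity $C(\mc N)-\delta$. Unlike Theorem \ref{thm:main}, it requires knowledge of the unperturbed network, and it matches the worst perturbation of each magnitude, not each individual one.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tv}}\label{sec:proof12}

We work in the time-varying setting, which contains the constant one. We first pass to a limit in which only large densities are visible. We then show that, in this limit, a set of most occupied roads either contains a road that is draining, or is bounded by a cut working at full capacity. Throughout, $\Lambda$ is a constant upper bound on $\sum_v\lambda_v$.

\begin{lemma}[Macroscopic trajectories]\label{lem:fluid}
Let $\rho^k$ be solutions of \eqref{dyn} under a fixed occupancy-responsive policy. Let $t_k\ge0$ and $T_k\to\infty$ be such that $\rho^k(t_k)/T_k$ is bounded. Along a subsequence, $\rho^k(t_k+T_k\tau)/T_k$ converges, uniformly for $\tau$ in compact subsets of $\R_+$, to a Lipschitz function $X(\tau)$. Along the same subsequence, the rates $\lambda_vG^v_e$, $f_e$, $\omega_e\fmax_e$, and $u_v$, evaluated at $t_k+T_k\tau$, have weak-$*$ limits $a_e$, $d_e$, $c_e$, and $\bar u_v$. Let $S_r$ denote the occupancies of $X$. For almost every $\tau$:
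\begin{enumerate}
\item[(a)] $\dot X_e=a_e-d_e$, $a_e\ge0$, $0\le d_e\le c_e$, and $a(\mc E^+_v)=\bar u_v+d(\mc E^-_v)$ for $v\ne n$;
\item[(b)] $d_e=c_e$ if $X_e>0$;
\item[(c)] $a_e=0$ if $S_{r(e)}>S_{r(j)}$ for some link $j$ with the same tail as $e$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The rates are uniformly bounded. The limits therefore exist by the Arzel\`a--Ascoli theorem and weak-$*$ compactness, and the linear relations (a) pass to the limit.

On a compact interval where $X_e>0$, the density $\rho^k_e$ tends to infinity uniformly. Hence $\omega_e\fmax_e-f_e$ tends to zero uniformly, which proves (b).

On a compact interval where $S_{r(e)}>S_{r(j)}$, we also have $S_{r(e)}>(1+\eps)S_{r(j)}$ for every small $\eps$. The premise of \eqref{OR} then holds on the whole interval for all large $k$. Hence $a_e\le\eps\Lambda$ there, and (c) follows by letting $\eps\downarrow0$.
\end{IEEEproof}

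Call $\tau>0$ \emph{regular} if (a)--(c) hold at $\tau$, and $X$ and all the functions $\max_{r\in\mc F}S_r$, for $\emptyset\ne\mc F\subseteq\mc R$, are differentiable at $\tau$. Almost every time is regular. We shall repeatedly use that a nonnegative function has derivative zero at an interior point where it vanishes and is differentiable. In particular, at a regular time, every road attaining one of the above maxima has the same derivative as the maximum.

The next lemma is the key step. It disposes of the roads whose content is moving the wrong way.

\begin{lemma}[Saturation of the boundary]\label{lem:key}
Let $\tau$ be regular, and let $\kappa:=\min_ec_e(\tau)\ge0$. Let $\mc F$ be a nonempty set of roads whose occupancies at $\tau$ are positive, and strictly larger than those of all other roads. If $\dot S_r>-\kappa$ for every $r\in\mc F$, then $\mc F=\mc R_{\mc U}$ for some nonempty cut $\mc U$, and
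$$\dot S(\mc F)=\bar u(\mc U)-c(\mc E^+_{\mc U})\,.$$
\end{lemma}
\begin{IEEEproof}
Let $\mc U$ be the set of nodes $v\ne n$ all of whose roads are in $\mc F$. Any other node $v\ne n$ has an outgoing link on a road outside $\mc F$. By (c), therefore,
\begin{equation}\label{nofeed}
a_e=0\quad\text{whenever $r(e)\in\mc F$ and the tail of $e$ is not in $\mc U$.}
\end{equation}
Suppose that some $r\in\mc F$ has no endpoint in $\mc U$. Its links receive nothing by \eqref{nofeed}, and one of them is nonempty. Then (b) gives $\dot S_r\le-\kappa$, contrary to the hypothesis. Hence $\mc F=\mc R_{\mc U}$, and $\mc U$ is nonempty.

Now let $e\in\mc E^+_{\mc U}$, and suppose that $X_e=0$. Then $\dot X_e=0$. Since $S_{r(e)}>0$, the opposite link exists and $X_{\bar e}>0$. Its tail is not in $\mc U$, so \eqref{nofeed} and (b) give $\dot S_{r(e)}=-c_{\bar e}\le-\kappa$, again a contradiction.

Thus $d_e=c_e$ for every $e\in\mc E^+_{\mc U}$, and $a(\mc E^-_{\mc U})=0$ by \eqref{nofeed}. The claim follows from the identity \eqref{sdot}, which holds for $X$ by (a).
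\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tv}]
Let $M:=\max_rS_r$.

(i) Integrating \eqref{qdot} under the given control, for $0\le t_1\le t_2\le T$, we get
$$\int_{t_1}^{t_2}b(\mc U,t)\,\de t\le\sup_{t\le T}q_{\mc U}(t)=o(T)\,.$$
Apply Lemma \ref{lem:fluid} to a fixed solution of \eqref{dyn}, with $t_k=0$ and any $T_k\to\infty$. Then $X(0)=0$ and, by the above, $\bar u(\mc U)\le c(\mc E^+_{\mc U})$ almost everywhere, for every cut.

Suppose that $\dot M>0$ at a regular time. Then $M>0$, and Lemma \ref{lem:key} applies to the set $\mc F$ of roads attaining $M$. It gives $|\mc F|\dot M\le0$, a contradiction. Hence $M\equiv0$, and $\rho(T_k)/T_k\to0$ along a subsequence. Since $T_k$ was arbitrary, $\rho(t)/t\to0$.

(ii) Every macroscopic trajectory now satisfies $\kappa\ge\eps$ and $\bar u(\mc U)-c(\mc E^+_{\mc U})\le-\eps$ almost everywhere, for every nonempty cut. Consider a regular time with $M>0$, and let $\mc F$ be the set of roads attaining $M$. Either $\dot M\le-\kappa$, or Lemma \ref{lem:key} gives $|\mc F|\dot M\le-\eps$. In both cases, $\dot M\le-\beta$, where $\beta:=\eps/m$. So $M(0)=1$ implies $M(1/\beta)=0$.

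Let $\bar s:=\max_rs_r$. We claim that there exists $L>0$ such that, for all solutions and all $t\ge0$,
\begin{equation}\label{halve}
\bar s(t)\ge L\quad\Longrightarrow\quad\bar s\big(t+\bar s(t)/\beta\big)\le\bar s(t)/2\,.
\end{equation}
Otherwise, there would be counterexamples $(\rho^k,t_k)$ with $T_k:=\bar s^k(t_k)\to\infty$. Lemma \ref{lem:fluid} would then yield a trajectory with $M(0)=1$ and $M(1/\beta)\ge1/2$.

By iterating \eqref{halve}, every solution reaches the set $\{\bar s<L\}$. Any later excursion above $L$ starts at $\bar s=L$, and so lasts less than $L/\beta$ by \eqref{halve}. Since $\bar s$ grows at rate at most $\Lambda$, it never again exceeds $L+\Lambda L/\beta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Part (iii) is a special case of Theorem \ref{thm:tv}(ii). For the rest, we construct the limit of $s(t)/t$ level by level, in the manner of the decomposition of \cite{Fujishige}.

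Let $\mc U_0=\mc R_0=\emptyset$. Given $\mc U_{i-1}$ with $\mc R_{i-1}:=\mc R_{\mc U_{i-1}}\ne\mc R$, define
$$\theta_i:=\max\left\{\frac{b(\mc U)-b(\mc U_{i-1})}{|\mc R_{\mc U}\setminus\mc R_{i-1}|}:\ \mc R_{\mc U}\supsetneq\mc R_{i-1}\right\}.$$
The cut $\mc V\setminus\{n\}$ is always a candidate. If $\theta_i>0$, let $\mc U_i$ be a maximizer. Stop when $\theta_i\le0$ or all roads are exhausted, and let $\mc U_J$ be the last cut constructed. Set $z^*_r:=\theta_i$ for $r\in\mc R_i\setminus\mc R_{i-1}$, $1\le i\le J$, and $z^*_r:=0$ for $r\notin\mc R_J$. By telescoping, $z^*(\mc R_i)=b(\mc U_i)$.

Apply Lemma \ref{lem:fluid} to a fixed solution, with $t_k=0$ and any $T_k\to\infty$. Then $X(0)=0$, $c=\fmax$, and $\bar u=u$. We prove the following by induction on $i\le J$: for all $\tau$, one has $S_r(\tau)=z^*_r\tau$ on $\mc R_i$, and each road in $\mc R_i$ is at least as occupied as each road outside it. This is vacuous for $i=0$.

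Assume it for $i-1$, with $\mc R_{i-1}\ne\mc R$, and let $M_i:=\max_{r\notin\mc R_{i-1}}S_r$. Consider a regular time with $\dot M_i>0$, and hence $M_i>0$. Let $\mc F$ consist of $\mc R_{i-1}$ and the roads outside it that attain $M_i$. All roads in $\mc F$ have positive derivative and are strictly more occupied than the others. By Lemma \ref{lem:key}, $\mc F=\mc R_{\mc U}$ for some cut with
$$b(\mc U_{i-1})+|\mc R_{\mc U}\setminus\mc R_{i-1}|\,\dot M_i=b(\mc U)\,,$$
so that $\dot M_i\le\theta_i$. Therefore,
\begin{equation}\label{Mi}
M_i(\tau)\le\theta_i^+\tau\,,\qquad\tau\ge0\,.
\end{equation}
On the other hand, if $i\le J$, then \eqref{qdot} gives $S(\mc R_i)\ge b(\mc U_i)\tau$. Subtracting $S(\mc R_{i-1})=b(\mc U_{i-1})\tau$, we find that the average occupancy on $\mc R_i\setminus\mc R_{i-1}$ is at least $\theta_i\tau$. By \eqref{Mi}, each of these roads has $S_r=M_i=\theta_i\tau$. This completes the induction, and also shows that $\theta_1\ge\dots\ge\theta_J$. If $\mc R_J\ne\mc R$, then \eqref{Mi} with $i=J+1$ shows that $S_r\equiv0$ outside $\mc R_J$.

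Thus $S(\tau)=z^*\tau$. Since $T_k$ was arbitrary, $s(t)/t\to z^*$. By Proposition \ref{prop:UB}, $z^*\in\mc P$, so that $b(\mc U_J)=z^*(\mc R)\ge b(\mc U)$ for every cut. Hence $z^*(\mc R)=b^*$, and (i) follows from $\dot s(\mc R)=u(\mc V)-\lambda_n$.

Finally, redefine $\theta_{J+1}:=0$. For every $z\in\mc P$,
$$\sum_rz^*_r(z_r-z^*_r)=\sum_{i=1}^J(\theta_i-\theta_{i+1})\big(z(\mc R_i)-b(\mc U_i)\big)\ge0\,.$$
So $z^*$ is the point of $\mc P$ of least norm, which proves (ii).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:storage}}\label{sec:proof3}

Densities are now bounded, so the scaling of Section \ref{sec:proof12} is not available. We let $\sigma$ tend to zero instead. In the limit, all roads are full, and only the division of each road between its two directions changes. We shall show that this division improves until the network carries the maximum flow. Progress is measured by the min-cut of the \emph{current flows},
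$$\Gamma(\rho):=\min_{\mc U\ni0}f(\mc E^+_{\mc U})\,.$$
All solutions below start with $s_r(0)\le B_r-\sigma$, that is, with nonpositive prices. Until Lemma \ref{lem:invariant} is established, think of $\mu_e$ as extended to $\R_+$ in any way that satisfies Assumption \ref{ass:mu}.

\begin{lemma}[Storage limits]\label{lem:invariant}
For all $r$ and $t\ge0$, $p_r(t)\le1$, i.e., $s_r(t)\le B_r$.
\end{lemma}
\begin{IEEEproof}
Let $\xi_i:=1-2(i-1)\sigma$, so that $\xi_m>2\sigma$. Define
$$\Phi:=\max_{\mc F\subseteq\mc R}\Big(p(\mc F)-\sum\nolimits_{i=1}^{|\mc F|}\xi_i\Big)\ge0\,.$$
Then $\Phi(0)=0$. Consider a time at which $\Phi$ is positive and differentiable, and a maximizer $\mc F$, of size $j\ge1$. Removing or adding one road cannot increase the value. Hence $p_r\ge\xi_j$ on $\mc F$, and $p_r\le\xi_j-2\sigma$ off $\mc F$.

It follows that the roads in $\mc F$ are fed only by nodes $v\ne n$ all of whose roads are in $\mc F$. If the origin is such a node, then $\underline p_0\ge\xi_m$ and it admits nothing. So whatever enters $\mc F$ has just left a link of $\mc F$, and $\dot\Phi=\dot s(\mc F)/\sigma\le0$. Therefore $\Phi\equiv0$. Taking $\mc F$ to be a singleton proves the claim.
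\end{IEEEproof}

Take any solutions with parameters $\sigma_k\to0$, and any times $t_k\to\infty$. By Lemma \ref{lem:invariant}, the densities and the rates are uniformly bounded. Along a subsequence, the translates $\rho^k(t_k+\cdot)$ converge uniformly on compact subsets of $\R$, and the link inflows, the admitted rate, and the exit rate converge weak-$*$. We call the result a \emph{limit trajectory}, and denote its components by $\rho$, $a_e$, $u_0$, and $\lout$. It is defined on all of $\R$. It satisfies $\dot\rho_e=a_e-\mu_e(\rho_e)$, conservation of mass at the nodes, and hence \eqref{sdot}.

Let $y_r:=B_r-s_r\ge0$ be the \emph{vacancy} of road $r$, and let $Y_v$ be the largest vacancy among the roads incident to $v$.

\begin{lemma}\label{lem:limit}
Along a limit trajectory, for almost every $t$:
\begin{enumerate}
\item[(a)] $a_e=0$ if $e\in\mc E^+_v$ and $y_{r(e)}<Y_v$; $\lout=0$ if $Y_n>0$; and $u_0=\lambda_0$ if $Y_0>0$;
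\item[(b)] $u_0\ge\min\{\lambda_0,\Gamma(\rho)\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
On a compact interval where one of the strict inequalities in (a) holds, the corresponding price difference diverges uniformly as $\sigma_k\to0$. So (a) follows from Definition \ref{def:SL}.

For (b), consider a solution with fixed $\sigma$. Let $\pi_v:=(\underline p_v)^+\in[0,1]$, and note that $\pi_n=0$. Let
$$V:=\frac\sigma2\sum\nolimits_r(p_r^+)^2\in[0,m\sigma/2]\,,$$
so that $\dot V=\sum_rp_r^+\dot s_r$. Node $v$ feeds only roads with $p_r^+\le\pi_v+\sigma$. Writing $e=(v,v')$ for a link from $v$ to $v'$, and $\Lambda$ for a bound on the total inflow at the nodes, we get
$$\dot V\le\pi_0u_0-\sum_{e=(v,v')}f_e\,(p^+_{r(e)}-\pi_{v'})+\sigma\Lambda\,.$$
Since $p^+_{r(e)}\ge\max\{\pi_v,\pi_{v'}\}$, the sum is at least
$$\sum_{e=(v,v')}f_e\,(\pi_v-\pi_{v'})^+=\int_0^\infty f\big(\mc E^+_{\{v:\,\pi_v>x\}}\big)\,\de x\ge\pi_0\Gamma\,.$$
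Moreover, $u_0<\lambda_0$ only if $\pi_0>1-2m\sigma$. Therefore,
\begin{align*}
\dot V&\le\pi_0(\lambda_0-\Gamma)-\pi_0(\lambda_0-u_0)+\sigma\Lambda\\
&\le(\lambda_0-\Gamma)^+-(1-2m\sigma)(\lambda_0-u_0)+\sigma\Lambda\,.
\end{align*}
Integrate over any bounded interval and pass to the limit. This gives $\lambda_0-u_0\le(\lambda_0-\Gamma)^+$ almost everywhere, which is (b).
\end{IEEEproof}

\begin{lemma}[The roads are full]\label{lem:full}
Every limit trajectory has $s_r\equiv B_r$ for all $r$.
\end{lemma}
\begin{IEEEproof}
Let $W:=\frac12\sum_ry_r^2$. By Lemma \ref{lem:limit}(a) and conservation of mass,
$$\sum_ey_{r(e)}a_e=\sum_vY_v\,a(\mc E^+_v)=\lambda_0Y_0+\sum_{e=(v,v')}f_eY_{v'}\,.$$
Hence
\begin{equation}\label{Wdot}
\dot W=-\lambda_0Y_0-\sum_{e=(v,v')}f_e\,(Y_{v'}-y_{r(e)})\le0\,.
\end{equation}

First suppose that $W$ is constant. The terms in \eqref{Wdot} are continuous and have the same sign, so they all vanish identically. In particular, $Y_0\equiv0$. Let $v$ be any node with $Y_v\equiv0$, and let $e=(v,v')$. If $Y_{v'}>0$ on an interval, then $f_e=0$ there, so that $\rho_e=0$ and $\rho_{\bar e}=B_{r(e)}$. But $a_{\bar e}=0$ on that interval by Lemma \ref{lem:limit}(a), so $\rho_{\bar e}$ is strictly decreasing, a contradiction. Hence $Y_{v'}\equiv0$. By connectivity, $W\equiv0$.

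In general, $W$ is bounded and nonincreasing, so it has a limit $W_-$ as $t\to-\infty$. The translates $\rho(\cdot-i)$, $i=1,2,\dots$, have a locally uniformly convergent subsequence. By a diagonal argument, its limit is again a limit trajectory, and along it $W\equiv W_-$. By the first case, $W_-=0$, and so $W\equiv0$ on the original trajectory.
\end{IEEEproof}

\begin{lemma}[The min-cut of the flows increases]\label{lem:augment}
Every limit trajectory has $\Gamma(\rho(t))\ge\Gamma^*:=\min\{\lambda_0,C_B\}$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Fix $\eps>0$. Consider a time at which $\Gamma<\Gamma^*-\eps$, both $\rho$ and $\Gamma$ are differentiable, and the almost-everywhere relations above hold. Let $\mc U$ attain the minimum in $\Gamma$. By Lemma \ref{lem:full} and \eqref{sdot},
$$0=u_0-\Gamma+a(\mc E^-_{\mc U})\,.$$
Since $u_0\ge\Gamma$ by Lemma \ref{lem:limit}(b), we get $a(\mc E^-_{\mc U})=0$. Thus no link entering $\mc U$ is being fed. As the roads remain full, what such a link releases is replaced on the opposite link: $\dot\rho_e=\mu_{\bar e}(\rho_{\bar e})$ for $e\in\mc E^+_{\mc U}$. Consequently,
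$$\dot\Gamma=\sum\nolimits_{e\in\mc E^+_{\mc U}}\mu_e'(\rho_e)\,\mu_{\bar e}(B_{r(e)}-\rho_e)\,.$$
The right-hand side is continuous in $\rho$. It vanishes only if $\rho_e=B_{r(e)}$ on all of $\mc E^+_{\mc U}$, in which case $f(\mc E^+_{\mc U})\ge C_B$. By compactness, and since there are finitely many cuts, there exists $\beta>0$ such that $\dot\Gamma\ge\beta$ almost everywhere on $\{\Gamma<\Gamma^*-\eps\}$.

If $\Gamma<\Gamma^*-\eps$ at some time, the same therefore holds at all earlier times, and $\Gamma\to-\infty$ as $t\to-\infty$. This is impossible, since $\Gamma\ge0$.
\end{IEEEproof}

We can now prove Theorem \ref{thm:storage}. The storage limits hold by Lemma \ref{lem:invariant}. Suppose that the throughput bound fails for some $\eps$ and $T$, and for arbitrarily small $\sigma$. Then there exist $\sigma_k\to0$, corresponding solutions, and $t_k\ge k$, such that the average of $\lout$ over $[t_k,t_k+T]$ is less than $\Gamma^*-\eps$. We obtain a limit trajectory on which its average over $[0,T]$ is at most $\Gamma^*-\eps$. On that trajectory, the total mass is constant by Lemma \ref{lem:full}, so $\lout=u_0$ almost everywhere. But $u_0\ge\Gamma^*$ by Lemmas \ref{lem:limit}(b) and \ref{lem:augment}, a contradiction.

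\section{Proof of Theorem \ref{thm:sym}}\label{sec:proof4}

We calibrate the logit policy, as in \cite[Example 1]{PartII}, but on a nearly maximum flow in place of the operating flow. The final estimate is related to the diffusivity property of \cite{PartII}. What is specific to symmetric networks is that only the origin can lose flow.

There exists a flow $g$, conserved at all nodes other than $0$ and $n$, that satisfies $0<g_e<\fmax_e$ on every link and has value at least $C(\mc N)-\eps$. Indeed, by Assumption \ref{ass:graph}, each link lies on a cycle of length two or on a path from $0$ to $n$. A small multiple of the sum of these cycles and paths is a positive flow strictly below capacity. Let $g$ be a convex combination of it with a maximum flow, giving it a small positive weight. Choose $\hat\rho_e$ with $\mu_e(\hat\rho_e)=g_e$, and set $w_e:=g_e\exp(\hat\rho_e)$.

Fix a symmetric perturbation, with capacities $\tilde f^{\max}_e$. The right-hand side of the perturbed system \eqref{dyn} is locally Lipschitz, and its $e$-th component is nondecreasing in $\rho_j$ for all $j\ne e$. By Kamke's theorem, the flow of such a system preserves the componentwise order \cite[Ch.~3]{Smith}. So the solution starting from $0$ is nondecreasing in time and lies below every other solution. Let $\rho^*\in[0,\infty]^{\mc E}$, $f^*$, and $\lambda^*_v$ be the limits of its densities, flows, and node inflows. It suffices to bound $\lambda^*_n$ from below.

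Call $v\ne n$ \emph{saturated} if $\rho^*_e=\infty$ for all $e\in\mc E^+_v$, and \emph{free} otherwise. At a free node, let $\zeta_v:=\lambda_v^*/\sum_{j\in\mc E^+_v}w_j\exp(-\rho_j^*)$. Then
\begin{equation}\label{free}
f^*_e=\zeta_v\,g_e\exp(\hat\rho_e-\rho^*_e)\,,\qquad e\in\mc E^+_v\,.
\end{equation}
For finite $\rho_e^*$, this holds because $\dot\rho_e$ converges, necessarily to zero. For infinite $\rho^*_e$, it holds because $0\le f_e\le\lambda_vG^v_e\to0$. In particular, $f^*$ is conserved at free nodes. At a saturated node $v\ne0$,
$$\tilde f^{\max}(\mc E^+_v)=f^*(\mc E^+_v)\le\lambda^*_v\le\tilde f^{\max}(\mc E^-_v)\le\tilde f^{\max}(\mc E^+_v)\,.$$
The first inequality holds because the densities are nondecreasing, and the last one by symmetry. So $f^*$ is conserved at these nodes too. If the origin is free, it follows that $\lambda^*_n=\lambda_0$.

Otherwise, let $\mc U\ni0$ consist of the saturated nodes and the free nodes with $\zeta_v>1$. There are two cases for a link $e$.
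\begin{itemize}
\item If its tail is not in $\mc U$, then $f^*_e\le g_e$. This follows from $\tilde\mu_e\le\mu_e$ when $\rho_e^*\le\hat\rho_e$, and from \eqref{free} when $\rho^*_e>\hat\rho_e$.
\item If its tail is in $\mc U$, then $f^*_e\ge g_e-\delta_e$. This follows from $f_e^*\ge\tilde\mu_e(\hat\rho_e)$ when $\rho_e^*\ge\hat\rho_e$, and from \eqref{free} when $\rho^*_e<\hat\rho_e$.
\end{itemize}
Each road has at most one link in $\mc E^+_{\mc U}$. Since both $f^*$ and $g$ are conserved at all nodes other than $0$ and $n$, we conclude that
$$\lambda^*_n=f^*(\mc E^+_{\mc U})-f^*(\mc E^-_{\mc U})\ge g(\mc E^+_{\mc U})-\delta-g(\mc E^-_{\mc U})\ge C(\mc N)-\eps-\delta\,.$$
This completes the proof of Theorem \ref{thm:sym}.

\section{Conclusion}

We have shown that, on two-way networks with a single destination, local routing needs neither node buffers nor flow control in order to attain the min-cut bound. With unlimited link storage, one fixed memoryless rule has maximal time-average throughput on every such network, and hence maximal resilience at every level $\alpha$. With finite storage and strictly increasing smooth flow functions, a variant with admission control at the origin is arbitrarily close to optimal.

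Several questions remain open. We have not shown that occupancy-responsive policies converge to an equilibrium, and the bound in Theorem \ref{thm:main}(iii) is not explicit. The policies may fill roads that carry no useful flow, so their delay deserves separate study. Finally, our arguments do not extend to several commodities sharing the same links.

\end{document}
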